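# Limits of Hidden-State Privacy in Zeroth-Order Optimization: The Norm of the Last Iterate Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

On low-rank losses, zeroth-order methods tolerate step sizes proportional to the dimension $d$, which makes them attractive for private fine-tuning. Chien, Chen and Li proved a convergent hidden-state privacy bound for these methods. Their bound benefits from convexity only at step sizes $\eta=O(K/M)$, where $K$ is the number of directions per step and $M$ is the smoothness. We determine how far this range extends. For losses that are strongly convex on an $r$-dimensional subspace and flat elsewhere, the worst-case privacy loss exceeds the first-order one by the factor $1+\eta^2M^2r/(K^2d)$. Our upper and lower bounds match up to constants in squared Hellinger distance from a warm start. At the step size of DPZero, composition is tight for $d$ iterations on a convex loss of rank two, although the first-order privacy loss saturates after $O(1)$ iterations. The attack reads only the distance from initialization. In the long-run limit, keeping the number of iterations secret removes the extra factor.

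## 1. Introduction

Differentially private (DP) zeroth-order methods train a model from noisy loss differences along random directions, with no backpropagation (Zhang et al., 2024; Tang et al., 2024). Their success on large models is usually explained by low rank. If the Hessian has effective rank $r$, one direction per step supports a step size $\eta\asymp d/(rM)$, and the iteration count is essentially independent of $d$ (Malladi et al., 2023; Zhang et al., 2024).

The privacy of these methods is normally computed by composition, so it degrades with the number of iterations $T$. Chien, Chen and Li (2026) obtained a bound that stays finite when only the last iterate is released. They mix directional and isotropic noise over $K$ orthonormal directions. Their closed-form guarantee takes $\eta=K/M$, and for $\eta>2K/M$ their theorem treats convex losses like non-convex ones. At $\eta=K/M$, however, optimization needs $\Omega(d)$ loss evaluations. Their utility analysis allows steps up to $d/(4(r+2)M)$. Can the privacy analysis reach that far?

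In this work, we show that first-order privacy is lost well before that point. A random direction lies almost entirely in the flat subspace, so the iterate performs a random walk there. The step lengths of this walk depend on the gradient, and its final squared norm is roughly their sum of squares. Thus the last iterate stores $\sum_t|\nabla L(w_t)|^2$, a statistic of the whole hidden trajectory. First-order methods have no such channel, since their flat coordinates hold only noise.

Two difficulties arise in measuring this leak. For the lower bound, translating a loss does not change its long-run mean squared gradient. We therefore build a loss on which one record moves the minimizer across a jump in curvature. For the upper bound, coupled runs drift apart in the flat subspace. We merge only their curved coordinates and use rotational symmetry to reduce the rest to a comparison of two norms.

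**Our contributions.**

- *Tight hidden-state bound.* We find the worst-case privacy loss over all horizons (Theorem 3.2). Relative to $K/M$, the step size can grow by a factor $\sqrt{d/r}$, and no more, before privacy falls behind the first-order method.
- *No amplification for $d$ iterations.* At the dimension-free step size with $K=1$, the norm of the last iterate matches composition until $T\asymp d$, even with secret directions (Theorem 3.3). The example survives clipping, projection and finite differences.
- *Exact limit and a repair.* As $T\to\infty$, the extra leak is one data-dependent variance (Theorem 3.5). A secret horizon hides it.

The main theorem is proved in Section 3. The remaining proofs and the limitations are in the appendices.

## 2. Preliminaries and Problem Formulation

Datasets $\mathcal D,\mathcal D'$ of size $n$ are adjacent if they differ by replacing one record. Primes mark quantities computed from $\mathcal D'$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive universal constants.

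For random vectors with $\mathbb E[Y\mid X]=0$ and $p\ge2$, we use the inequality (Ricard and Xu, 2016; Huang et al., 2022)
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.\tag{1}$$

### 2.1 Differential Privacy

An algorithm is $(\varepsilon,\delta)$-DP if its output laws on adjacent datasets satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$. We identify laws with their densities.

**Definition 2.1.** For $p\ge2$, let
$$\mathsf H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2,\qquad \mathsf d_p(P,P')=\Big(\int(P^{1/p}-P'^{1/p})_+^p\Big)^{1/p}.$$

The Rényi divergence satisfies $D_\alpha\ge\mathsf H^2$ for $\alpha\ge1/2$. Both $D_\alpha$ and $\mathsf H^2$ are lower semicontinuous under weak convergence (van Erven and Harremoës, 2014).

**Lemma 2.2 (Conversions).**

1. $\mathsf d_p$ obeys the triangle and post-processing inequalities. Its $p$-th power is jointly convex and at most the total variation distance. Also $\mathsf H^2=\mathsf d_2(P,P')^2+\mathsf d_2(P',P)^2$.
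2. If $\varepsilon\le1$ and $\mathsf d_p\le\varepsilon/(ep)$ for all adjacent pairs, the algorithm is $(\varepsilon,e^{1-p})$-DP.
3. $(\varepsilon,\delta)$-DP implies $\mathsf H^2\le\varepsilon^2/4+2\delta$.
4. If a statistic has variances $V,V'$ and its means differ by $a$, then $\mathsf H^2\ge a^2/(a^2+2V+2V')$.

**Lemma 2.3 (Adapted shifts).** Let an output $P$ be computed from independent standard Gaussian vectors $Z_t$ and other independent randomness. Let $\widetilde P$ be the output when $Z_t$ is replaced by $Z_t+h_t$, where $h_t$ depends only on earlier Gaussians and the other randomness. Then $\mathsf d_p(\widetilde P,P)^2\le4\sum_t\|h_t\|_p^2$.

**Lemma 2.4 (Noisy norms).** For $Z\sim\mathcal N(0,I_k)$ and fixed $a,a'\in\mathbb R^k$,
$$\mathsf d_p(|a+Z|,|a'+Z|)\le C\,\big||a|^2-|a'|^2\big|/\sqrt k.$$

### 2.2 Zeroth-Order Optimization on Low-Rank Losses

Write $w=(x,y)\in\mathbb R^r\times\mathbb R^{d_0}$, with $2\le r\le d/2$ and $d_0=d-r$, in an orthonormal basis that the algorithm does not know. We call $x$ *active* and $y$ *flat*.

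A loss is *admissible* if $\ell(w;z)=f(x;z)$, each $f(\cdot;z)$ is $m$-strongly convex and $M$-smooth, and
$$|\nabla f(x;z)-\nabla f(x;z')|\le2\Delta\quad\text{for all }x,z,z'.$$
The empirical loss is $L(w)=F(x)=\frac1n\sum_if(x;z_i)$, and $x^*$ minimizes $F$. Adjacent datasets satisfy $|\nabla F-\nabla F'|\le\Lambda:=2\Delta/n$.

The Noisy-ZOGD update of Chien et al. is
$$w_{t+1}=\Pi_{\mathcal B_R}\Big[w_t-\frac\eta K\sum_{k=1}^K\hat g(w_t;u_{t,k})+\frac\eta{\sqrt K}\sum_{k=1}^KG^{(1)}_{t,k}u_{t,k}+\frac\eta{\sqrt d}G_t^{(2)}\Big].\tag{2}$$
Here the $u_{t,k}$ are $K\le d/2$ uniformly random orthonormal vectors. The noises are $G^{(1)}_{t,k}\sim\mathcal N(0,\beta\sigma^2)$ and $G^{(2)}_t\sim\mathcal N(0,(1-\beta)\sigma^2I_d)$. The estimator $\hat g(w;u)$ is $u$ times the average of the clipped quotients $[\ell(w+\xi u;z_i)-\ell(w-\xi u;z_i)]/(2\xi)$.

DPZero is the unprojected case $K=\beta=1$. The closed-form bound of Chien et al. uses $\beta=1/2$.

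## 3. Limits of Hidden-State DP for Zeroth-Order Optimization

### 3.1 The Mechanism and Its Baselines

We analyze (2) with exact directional derivatives and without clipping or projection. Corollary 3.4 restores all three features for the lower bounds. Put
$$\gamma=\eta/d,\qquad\vartheta=\eta\sigma^2,\qquad s^2=\gamma\vartheta,\qquad Q_t=\frac dK\sum_ku_{t,k}u_{t,k}^\top.$$
With standard Gaussian vectors $G_t,\bar G_t$, the update becomes
$$w_{t+1}=w_t-\gamma Q_t\nabla L(w_t)+s\big(\sqrt\beta\,Q_t^{1/2}G_t+\sqrt{1-\beta}\,\bar G_t\big).\tag{3}$$
Replacing $Q_t$ by its mean $I$ gives *Noisy-GD*, the first-order method with the same mean step and the same noise covariance.

Three quantities govern the results:
$$\rho=\frac{\Lambda^2}{d\sigma^2},\qquad\mu^2=\frac{\Lambda^2}{\eta m\sigma^2}=\frac\rho{\gamma m},\qquad\Gamma=\frac{\eta^2M^2r}{K^2d}.$$
For a small universal constant $c_0$ and $p\ge2$, consider the stability condition
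$$\eta\le\frac{c_0}{p^3}\cdot\frac{Kd}{(K+r)M}.\tag{$S_p$}$$
We assume $(S_2)$ throughout. The value of $c_0$ does not matter for the lower bounds, because we may build the examples with a constant fraction of $M$ in place of $M$. This changes only constants, including the required ratio $M/m$. In particular, the lower bounds cover the DPZero step size $d/(4(r+2)M)$.

**Theorem 3.1 (Baselines).** For $\beta>0$, the full trajectory of (3) has $\mathsf H^2\le T\rho/(2\beta)$. The last iterate of Noisy-GD has $D_\alpha\le\alpha\mu^2$ for all $\alpha\ge1$ and all $T$.

### 3.2 Tight Hidden-State Bounds for Noisy-ZOGD

Let $\iota=\log(e+mR_0^2/(r\vartheta))$, where $R_0$ bounds $|x_0-x^*|$ over the datasets considered. A start is *warm* if $\iota=O(1)$.

**Theorem 3.2 (Tight Hidden-State Bound).** Assume $\mu\le1$.

**(a)** Let $M\ge100m$ and $\beta\in[0,1]$. There are an admissible loss and adjacent datasets, with $\iota\le C$, such that
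$$\liminf_{T\to\infty}\mathsf H^2(w_T,w_T')\ge c\min\{1,\ \mu^2(1+\Gamma)\}.$$

**(b)** Let $\beta=1/2$. For every admissible loss, every adjacent pair and every $T$,
$$\mathsf H^2(w_T,w_T')\le C\mu^2(\iota+\Gamma).$$
If $(S_p)$ holds with $p=2+\log(1/\delta)$, then $w_T$ is $(\varepsilon,\delta)$-DP for $\varepsilon=Cp^5\mu\sqrt{\iota+\Gamma}$, provided this is at most $1$.

By Lemma 2.2, the best $\varepsilon$ valid for all $T$ is therefore $\mu\sqrt{1+\Gamma}$ up to logarithms, in the regime of part (b) with $\delta\le c\mu^2(1+\Gamma)$. The next result shows when the extra leak appears and how to observe it.

**Theorem 3.3 (Norm Attack).** Let $r=2$, $M=100m$, $\mu\le1$ and $\beta\in[0,1]$. Suppose $\Gamma_T:=\Gamma\min\{1,KT/d\}\ge C$. There are an admissible loss and adjacent datasets for which $X=|w_T-w_0|^2$ satisfies
$$(\mathbb EX-\mathbb EX')^2\ge c\mu^2\Gamma_T(\operatorname{Var}X+\operatorname{Var}X').$$
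Hence $\mathsf H^2\ge c\min\{1,\mu^2\Gamma_T\}$, and a threshold on $X$ identifies the dataset with error probability at most $C/(\mu^2\Gamma_T)$.

For $K=1$ and $\eta\asymp d/M$, we have $\mu^2\asymp\rho$ and $\mu^2\Gamma_T\asymp\rho\min\{T,d\}$. So composition is tight until $T\asymp d$, while Noisy-GD stays at $O(\rho)$.

For example, choose $\sigma$ so that $\mu^2=d^{-1/2}$. Noisy-GD then has $D_\alpha\le\alpha/\sqrt d$ forever. After $d$ steps of (3), the norm reveals the differing record with probability $1-O(d^{-1/2})$.

**Corollary 3.4 (The Full Algorithm).** Fix $T$ and an example from Theorem 3.2(a) or 3.3. Let $n$ grow with $n\sigma$ fixed, so that $\rho,\mu,\Gamma$ do not change, and put $R=\Delta/(2M)$. For large $n$ and small enough $\xi,\epsilon>0$, the losses $\ell+\frac\epsilon2|w|^2$ are strongly convex, $M$-smooth and $3\Delta$-Lipschitz on $\mathcal B_{2R}$. On these losses, update (2) with clipping level $3\Delta$ has at least half the $\mathsf H^2$ of the example.

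We can also identify the leak exactly. Put
$$\theta=\frac{d(d-K)}{K(d-1)(d+2)}\in\Big[\frac1{3K},\frac1K\Big].$$

**Theorem 3.5 (Limit Law).** Let $\pi$ be the stationary law of $x_t$, let $J=\mathbb E_\pi|\nabla F|^2$, and let $q=s^2+\gamma^2\theta J$. Then
$$\big(x_T,\ (y_T-y_0)/\sqrt T\big)\ \Rightarrow\ \pi\otimes\mathcal N(0,qI_{d_0}).$$
If $\beta<1$, the convergence holds in total variation, uniformly over datasets.

**Corollary 3.6.** Assume $\mu\le1$.

**(a) No convergent Rényi bound at all orders.** If $M\ge100m$, some admissible loss and adjacent pair have $D_\alpha(w_T\|w_T')\to\infty$ for every $\alpha\ge C\sqrt{d/\Gamma}/\mu$.

**(b) Secret horizon.** Let $\beta=1/2$ and assume $(S_p)$. Run for $\lceil T_0e^{Z}\rceil$ steps, with $Z\sim\mathcal N(0,1)$ kept secret. For each admissible loss and all large $T_0$, every adjacent pair has $\mathsf d_p\le C\sqrt p\,\mu$. In particular $\mathsf H^2\le C\mu^2$, with no factor $\Gamma$.

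We need four lemmas before proving the main theorem. Let $A_t$ and $B_t$ be the upper-left $r\times r$ and lower-left $d_0\times r$ blocks of $Q_t$. Let $\zeta_t$ be the active part of the noise in (3), so that
$$x_{t+1}=x_t-\gamma A_t\nabla F(x_t)+\zeta_t.$$

**Symmetry.** For orthogonal matrices $O_t$, apply $I_r\oplus O_t$ to the directions and Gaussian vectors of step $t$. This preserves their joint law and changes no active quantity. It rotates every flat increment of step $t$ by $O_t$.

**Lemma 3.7 (Random directions).** For a unit vector $v\in\mathbb R^r$, let $\nu=v^\top Av$. For $p\ge1$,
$$\operatorname{Var}\nu\le2/K,\qquad\|\nu\|_p\le Cp,\qquad\|Av\|_p\le Cp\sqrt{1+r/K},$$
$$|Bv|^2\le d\nu/K,\qquad\mathbb E|Bv|^2=d_0\theta.$$
Also $\mathbb E\zeta\zeta^\top=s^2I$ and $\|\zeta\|_{2p}^2\le Cp^2rs^2$. Each coordinate of $\zeta$ has fourth moment at most $9s^4$.

**Lemma 3.8 (Contraction in moments).** Assume $(S_p)$ and put $\omega^2=c_0K/(p^2\eta M)$. Fix $x,v,e\in\mathbb R^r$ and $u\in\mathbb R^{d_0}$, and let $g=\nabla F(x)-\nabla F(x-v)$. Then
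$$\big\|\big(v-\gamma A(g+e),\ \omega(u-\gamma B(g+e))\big)\big\|_{2p}^2\le|v|^2+\omega^2|u|^2-\gamma\langle v,g\rangle+\frac{3\gamma|e|^2}m.\tag{4}$$
The same holds with $\omega$ replaced by $0$.

Let $U_t=-\gamma\sum_{j<t}B_j\nabla F(x_j)$. Adjacent runs with the same start and the same randomness satisfy
$$\|x_t-x^*\|_{2p}^2\le(1-\gamma m)^t|x_0-x^*|^2+\frac{Cp^3r\vartheta}m,\qquad\omega^2\|U_t\|_{2p}^2\le|x_0-x^*|^2+Cp^3rs^2t,\tag{5}$$
$$\|x_t-x_t'\|_{2p}^2\le\frac{3\Lambda^2}{m^2},\qquad\big\|\big(x_t-x_t',\ \omega(U_t-U_t')\big)\big\|_{2p}^2\le3\mu^2s^2t.\tag{6}$$
There is a unique stationary law $\pi$ with finite fourth moment. It satisfies
$$\mathbb E_\pi\langle x-x^*,\nabla F(x)\rangle\le r\vartheta,\qquad s^2\le q\le2s^2.\tag{7}$$

**Lemma 3.9 (Squared step lengths).** Let $Y_t=y_{t+1}-y_t$ and $S_T=\sum_{t<T}|Y_t|^2$. Then
$$|\mathbb ES_T-Td_0q|\le\frac{C'ds^2}K,\qquad\operatorname{Var}S_T\le\frac{C'Td^2s^4}K,\qquad\mathbb E|Y_t|^4\le C'd^2s^4.$$
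Here $C'$ depends only on $r$, $M/m$ and an upper bound on $\iota$.

We now define the hard loss. Let $M\ge100m$, $k=r-1$ and $a=\sqrt{100m/(Mk)}$. For $b\in\mathbb R$, set
$$F_b(x)=\frac m2|x|^2+\frac M{200}\sum_{j=2}^r\big(x^{(j)}-ax^{(1)}\big)^2+\frac M4\sum_{j=2}^r\big(x^{(j)}\big)_+^2-bx^{(1)}.\tag{8}$$
The tilt $b$ moves the first coordinate. That coordinate pulls all the others across the jump in curvature at zero.

**Lemma 3.10 (Curvature switch).** $F_b$ is $m$-strongly convex and $0.53M$-smooth. There is a universal $C_1\ge1$ such that, for $b\ge C_1\sqrt{r\vartheta m}$,
$$J(F_b)\ge0.11\,Mk\vartheta,\qquad J(F_{-b})\le0.08\,Mk\vartheta.$$

**Proof of Theorem 3.2(a).** Take $w_0=0$ and $b_*=\Lambda\lceil C_1\sqrt r/\mu\rceil$. Since $\Lambda/\mu=\sqrt{\vartheta m}$, we have
$$C_1\sqrt{r\vartheta m}\le b_*\le2C_1\sqrt{r\vartheta m}.$$
The grid $\Lambda\mathbb Z\cap[-b_*,b_*]$ has at most $4C_1\sqrt r/\mu$ intervals. On it $|x^*|\le b_*/m$, so $\iota\le C$.

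Consecutive grid points $b,b+\Lambda$ come from adjacent datasets. Indeed, take the admissible loss
$$f(x;z)=F_{b+\Lambda/2}(x)-\Delta zx^{(1)},\qquad z\in[-1,1],$$
and the datasets $(0,\dots,0,\pm1)$.

By Lemma 3.10 and the pigeonhole principle, one such pair has $J-J'\ge c\mu M\vartheta\sqrt r$. By (7), this pair satisfies
$$\lambda:=\log\frac q{q'}\ge\frac{q-q'}q\ge\frac{c\mu\gamma M\sqrt r}K=c\mu\sqrt{\Gamma/d}.\tag{9}$$
Theorem 3.5 and lower semicontinuity now give
$$\liminf_T\mathsf H^2\ge\mathsf H^2\big(\mathcal N(0,qI),\mathcal N(0,q'I)\big)=2-2\cosh(\lambda/2)^{-d_0/2}\ge c\min\{1,\mu^2\Gamma\}.$$
This proves the claim when $\Gamma\ge1$.

When $\Gamma<1$, use $f(x;z)=\frac m2|x|^2-\Delta zx^{(1)}$ with the same datasets. By uniqueness, each stationary law is rotation invariant about its minimizer. So the means of $x^{(1)}$ differ by $\Lambda/m$, and by (7) its variances are at most $\vartheta/m$. Lemma 2.2(4) gives $\mathsf H^2(\pi,\pi')\ge\mu^2/5$, and lower semicontinuity applies again. ∎

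**Proof of Theorem 3.2(b).** By Lemma 2.2, it suffices to show under $(S_p)$ that
$$\mathsf d_p(w_T,w_T')\le Cp^4\mu\sqrt{\iota+\Gamma}.\tag{10}$$
Put $N=\lceil1/(\gamma m)\rceil$ and $\varrho^2=m|x_0-x^*|^2/(r\vartheta)$. In Steps 1–3, assume $T\ge N$ and translate so that $y_0=0$. All runs share their randomness.

*Step 1: merge the active coordinates.* We use an interpolating process in the manner of Bok et al. (2024) and Chien et al. (2026). Let $\widetilde w_t=w_t'$ for $t\le T-N$. In each of the last $N$ steps, update $\widetilde w_t$ by (3) with the loss $L$, and then add $(a_t,0)$, where
$$a_t=\frac{x_t-\widetilde x_t-\gamma A_t(\nabla F(x_t)-\nabla F(\widetilde x_t))}{T-t}.$$
Then $x_{t+1}-\widetilde x_{t+1}=(T-t-1)a_t$, so $\widetilde x_T=x_T$. By (4), (6) and induction,
$$\|a_t\|_{2p}\le\frac{\sqrt3\Lambda}{mN},\qquad\|x_t-\widetilde x_t\|_{2p}\le\frac{\sqrt3\Lambda}m.$$

The process $\widetilde w$ is the run on $\mathcal D'$ with two shifts in each of its last $N$ steps. The vector $G_t$ is shifted by $\sqrt2\gamma Q_t^{1/2}(\nabla L'-\nabla L)(\widetilde w_t)/s$, whose squared $L^p$ norm is at most $Cp\rho$. The vector $\bar G_t$ is shifted by $\sqrt2(a_t,0)/s$. Lemma 2.3 gives
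$$\mathsf d_p(\widetilde w_T,w_T')^2\le C\Big(pN\rho+\frac{\Lambda^2}{m^2Ns^2}\Big)\le Cp\mu^2.\tag{11}$$

*Step 2: reduce the flat coordinates to their norms.* Write
$$y_T=U+V+Z,\qquad\widetilde y_T=\widetilde U+V+Z.$$
Here $U,\widetilde U$ are the accumulated gradient terms, and $V=\sum_tV_t$ is the flat part of the directional noise. The flat isotropic noise $Z\sim\mathcal N(0,\frac12Ts^2I)$ is independent of $(x_T,U,\widetilde U,V)$.

By symmetry, $w_T$ and $\widetilde w_T$ can be generated from $(x_T,|y_T|)$ and $(x_T,|\widetilde y_T|)$ by drawing a uniform flat direction. Condition on $(x_T,U,\widetilde U,V)$. Lemma 2.4 and joint convexity give
$$\mathsf d_p(w_T,\widetilde w_T)\le\frac C{\sqrt d\,Ts^2}\,\big\||U+V|^2-|\widetilde U+V|^2\big\|_p.\tag{12}$$

*Step 3: compare the norms.* Let $g_t,\widetilde g_t$ be the gradients used at step $t$. Put $E_t=-\gamma B_t(g_t-\widetilde g_t)$, so that $U-\widetilde U=\sum_tE_t$. The difference in (12) equals
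$$\langle U-\widetilde U,U+\widetilde U\rangle+2\sum_t\langle E_t,V_t\rangle+2\sum_{t\ne t'}\langle E_t,V_{t'}\rangle.\tag{13}$$

By (4) with $e=0$, the weighted distance in (6), taken between $w$ and $\widetilde w$, does not increase during the last $N$ steps. Also $|x_0-x^*|^2\le\varrho^2rTs^2$. Together with (5) and $\mu\le1$, this gives
$$\|U-\widetilde U\|_{2p}\le\frac{C\mu s\sqrt T}\omega,\qquad\|U+\widetilde U\|_{2p}\le\frac{C(p^{3/2}+\varrho)s\sqrt{rT}}\omega.$$
Since $\omega^{-2}=c_0^{-1}p^2\sqrt{\Gamma d/r}$, the first term of (13) has $L^p$ norm at most
$$Cp^2(p^{3/2}+\varrho)\,\mu\sqrt{\Gamma d}\,Ts^2.$$

The second term is a martingale. Given the past and $Q_t$, the vector $V_t$ is centered Gaussian with covariance at most $s^2(d/K)I$. Moreover $\|g_t-\widetilde g_t\|_p\le3M\Lambda/m$. By (1) and Lemma 3.7,
$$\Big\|\sum_t\langle E_t,V_t\rangle\Big\|_p^2\le Cp^3Ts^2\,\frac{\eta^2M^2}{K^2}\,\frac{\Lambda^2}{m^2}\le Cp^3\mu^2\Gamma d\,(Ts^2)^2.$$
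The last step uses $\Lambda^2/m^2=\mu^2s^2/(\gamma m)\le\mu^2Ts^2$.

For the third term, let $I$ be a uniformly random subset of the steps. Then
$$\sum_{t\ne t'}\langle E_t,V_{t'}\rangle=4\,\mathbb E_I\Big\langle\sum_{t\in I}E_t,\sum_{t\notin I}V_t\Big\rangle.$$
Fix $I$ and rotate all its steps by one uniform rotation. By symmetry, the inner product has $L^p$ norm at most $C\sqrt{p/d}$ times the product of the $L^{2p}$ norms of the two partial sums. Flipping the signs of the omitted steps shows that each partial sum has norm at most that of the full sum.

Given the directions, $V$ is centered Gaussian with covariance of trace at most $Tds^2$. Hence $\|V\|_{2p}\le Cs\sqrt{pTd}$, and the third term has $L^p$ norm at most
$$Cp\mu Ts^2/\omega\le Cp^2\mu\sqrt d\,(1+\sqrt\Gamma)\,Ts^2.$$

Combining the three bounds with (11) and (12),
$$\mathsf d_p(w_T,w_T')\le Cp^2\mu\big(1+\sqrt\Gamma\,(p^{3/2}+\varrho)\big).\tag{14}$$

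*Step 4: arbitrary starts.* Let $T_1=\lceil\iota\rceil N$. As in Step 1, switching the dataset during $j$ steps costs at most $Cpj\rho$ in $\mathsf d_p^2$. This proves (10) when $T\le T_1+N$.

Otherwise, let $\widehat w$ use $\mathcal D$ for the first $T_1$ steps and $\mathcal D'$ afterwards. Then $\mathsf d_p(\widehat w_T,w_T')^2\le Cp\iota\mu^2$. The runs $w$ and $\widehat w$ agree at time $T_1$, so (14) applies conditionally on that state. By (5), its value of $\varrho$ satisfies $\|\varrho\|_p\le Cp^{3/2}$. Joint convexity and the triangle inequality give (10). ∎

**Further Remarks.** First, the theorem gives a tight trade-off between privacy and computation for this algorithm. It uses $\mathcal Q=K/(\gamma m)$ directional derivatives per relaxation time $1/(\gamma m)$, and
$$\Gamma=(M/m)^2\,rd/\mathcal Q^2.$$
Stability alone needs $\mathcal Q\gtrsim(M/m)r$, whereas $\eta=K/M$ spends $\mathcal Q=(M/m)d$. First-order privacy at all horizons holds exactly when $\mathcal Q\gtrsim(M/m)\sqrt{rd}$, the geometric mean of the two.

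Second, the theorem separates two effects of $K$. At $\eta=K/M$ we have $\Gamma<1$, so the rate is $\mu^2$, which decreases with $K$ only because the step size grows. With $\eta$ and $\sigma$ fixed, more directions improve the rate only while $\Gamma\gtrsim1$. In that range it falls like $1/K^2$.

Third, a curator who knew the active subspace could discard $y_T$. Such a curator could also optimize in $r$ dimensions. Neither the algorithm nor our attack uses this knowledge.

## 4. Related Works

**Hidden-state Noisy-SGD.** Amplification by iteration is due to Feldman et al. (2018), who also used random stopping for a different purpose. Chourasia et al. (2021) and Altschuler and Talwar (2022) proved convergent bounds. Bok et al. (2024) found the exact bound for strongly convex losses. Annamalai (2024) and Steinke et al. (2024) defeat amplification with non-convex losses that write the history into the model. In our example the loss is convex, and the gradient estimator does the recording.

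**Differentially Private Zeroth-order Optimization.** The closest work is Chien et al. (2026). We take from it the hybrid mechanism, the Beta law of the directions, and the idea of assigning a different shift to each noise. It gives upper bounds only. Gupta et al. (2025) show that zeroth-order descent without added noise is not private, using the fact that the estimator's randomness vanishes on a zero loss. Our leak also comes from the data-dependent size of that randomness, but it persists under added Gaussian noise. Wang and Tang (2026) obtain privacy from this randomness under a closeness condition on adjacent gradients.

**Flat directions.** Song et al. (2021) exploit a fixed low-rank gradient subspace in private first-order optimization. Hoy et al. (2026) observe and model the flat random walk of evolution strategies in language models. Their rewards are normalized, the diffusion rate in their model does not depend on the data, and they do not study privacy. Our use of (1) to control random contractions follows Huang et al. (2022).

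## A. Conclusion and Future Works

On low-rank losses, random directions multiply the worst-case hidden-state privacy loss by $1+\Gamma$. The norm of the last iterate accounts for this whole factor.

**Future directions.** The lower bounds hold for every $\beta$ and transfer to (2). The upper bound is proved only for (3) with $\beta=1/2$. We have not shown that the term $\iota$ is necessary, and we have not optimized constants or powers of $\log(1/\delta)$. The secret-horizon guarantee is asymptotic. Minibatches and approximately low-rank losses remain open.

## B. Proofs of Lemmas 2.2–2.4 and Theorem 3.1

**Lemma 2.2.** For (1), $\mathsf d_p^p$ is the $f$-divergence of the convex function $(t^{1/p}-1)_+^p\le(t-1)_+$. The triangle inequality follows from Minkowski's inequality.

For (2), Minkowski's inequality gives $P(S)^{1/p}\le P'(S)^{1/p}+\mathsf d_p$. With $z=\max\{P'(S),e^{-p}\}$, this yields $P(S)\le z(1+e\mathsf d_p)^p\le e^\varepsilon z$.

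For (3), Kairouz et al. (2015) show that the pair is a post-processing of the law
$$\Big(\delta,\ \frac{(1-\delta)e^\varepsilon}{1+e^\varepsilon},\ \frac{1-\delta}{1+e^\varepsilon},\ 0\Big)$$
and its reversal. These have $\mathsf H^2=2-2(1-\delta)/\cosh(\varepsilon/2)\le2\delta+\varepsilon^2/4$.

For (4), center the statistic $X$ at the midpoint of its two means. Cauchy–Schwarz gives
$$a^2\le\mathsf H^2\cdot2\int X^2(P+P')=\mathsf H^2\,(2V+2V'+a^2).\qquad∎$$

**Lemma 2.3.** Let $\mathcal M=\sum_t\langle h_t,Z_t\rangle$ and $\mathcal V=\sum_t|h_t|^2$. Under the probability measure $e^{-\mathcal M-\mathcal V/2}\,d\mathbb P$, the vectors $Z_t+h_t$ are independent standard Gaussians. They are independent of the other randomness, whose law is unchanged. By post-processing,
$$\mathsf d_p(\widetilde P,P)\le\big\|(1-e^{-(\mathcal M+\mathcal V/2)/p})_+\big\|_p\le\|\mathcal M\|_p/p+\|\sqrt{\mathcal V}\|_p.$$
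Each term is at most $(\sum_t\|h_t\|_p^2)^{1/2}$, the first by (1) and the second by Minkowski's inequality. ∎

**Lemma 2.4.** Let $P_{k,\lambda}$ be the density of $|a+Z|^2$, where $\lambda=|a|^2$. It is a Poisson$(\lambda/2)$ mixture of the laws $\chi^2_{k+2j}$. Hence $\partial_\lambda P_{k,\lambda}=(P_{k+2,\lambda}-P_{k,\lambda})/2$.

Write the variable as $X+X'$, with $X\sim\chi_k^2$ independent of $X'$. The law $\chi^2_{k+2}$ has density $t/k$ relative to $\chi_k^2$, so
$$\partial_\lambda\log P_{k,\lambda}=\tfrac12\mathbb E[X/k-1\mid X+X'].$$
This has $L^p$ norm at most $Cp/\sqrt k$. Therefore $(\int|\partial_\lambda P_{k,\lambda}^{1/p}|^p)^{1/p}\le C/\sqrt k$. Integrate in $\lambda$. ∎

**Theorem 3.1.** Switching the dataset shifts $G_t$ by $\gamma Q_t^{1/2}(\nabla L'-\nabla L)/(s\sqrt\beta)$. This shift has mean square at most $\rho/\beta$. The chain rule bounds the KL divergence, and hence $\mathsf H^2$, by $T\rho/(2\beta)$.

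In Noisy-GD, $y_T$ is independent of $x_T$ and of the data. Theorem 4.2 of Bok et al. (2024), with contraction factor $1-\gamma m$, shows that $x_T$ is Gaussian-DP with squared parameter at most $\rho(2-\gamma m)/(\gamma m)\le2\mu^2$. ∎

## C. Proof of Lemma 3.7

The matrix $KQ/d$ is a uniformly random projection of rank $K$. Therefore
$$Qv=\nu v+\sqrt{\nu(d/K-\nu)}\,\psi,$$
where $K\nu/d\sim\mathrm{Beta}(K/2,(d-K)/2)$ and $\psi$ is an independent uniform unit vector in $v^\perp$. This gives $|Bv|^2\le d\nu/K$.

The Beta moments give $\mathbb E\,\nu(d/K-\nu)=(d-1)\theta$. The flat part of $\psi$ has mean square $d_0/(d-1)$, so $\mathbb E|Bv|^2=d_0\theta$.

Multiplying the Beta variable by an independent $\chi_d^2$ produces a $\chi_K^2$. Thus $\nu$ is a conditional expectation of $\chi_K^2/K$, and Jensen's inequality gives the bounds on $\nu$. In the same way, $d-1$ times the squared active part of $\psi$ is a conditional expectation of $\chi^2_{r-1}$. The bound on $Av$ follows from the displayed decomposition.

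Given $Q$, the noise is $\zeta\sim\mathcal N(0,s^2(\beta A+(1-\beta)I))$. Its bounds follow from those on $\nu$, including $\mathbb E\nu^2\le3$. ∎

## D. Proof of Lemma 3.8

Strong convexity and co-coercivity give $\langle v,g\rangle\ge\max\{m|v|^2,|g|^2/M\}$.

The random vector in (4) has mean $(v-\gamma(g+e),\omega u)$. By (1) and Lemma 3.7, the left side of (4) is at most
$$|v|^2+\omega^2|u|^2-2\gamma\langle v,g+e\rangle+C\gamma^2\Big(p^3\Big(1+\frac rK\Big)+\frac{p^2\omega^2d}K\Big)|g+e|^2.$$
For small $c_0$, the last term is at most
$$\frac\gamma{4M}|g+e|^2\le\frac\gamma2\langle v,g\rangle+\frac{\gamma|e|^2}{2M}.$$
Also $2|\langle v,e\rangle|\le\frac12\langle v,g\rangle+2|e|^2/m$. This proves (4).

For random inputs independent of $Q_t$, apply (4) conditionally and then use Minkowski's inequality in $L^p$.

For (5), take $v=x_t-x^*$, $e=0$ and $u=U_t$. By (1), the noise $\zeta_t$ adds at most $Cp^3rs^2$ per step. For (6), take $v=x_t-x_t'$, $e=(\nabla F-\nabla F')(x_t')$ and $u=U_t-U_t'$. The noise cancels, and $\gamma\Lambda^2/m=\mu^2s^2$. In both cases, weight $0$ gives the first inequality and weight $\omega$ gives the second.

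With $e=0$, inequality (4) shows that the kernel of $x_t$ is a strict contraction in the Wasserstein distance $W_4$. This gives $\pi$ and geometric convergence to it.

The $L^2$ norm is at most the $L^4$ norm, so (4) also gives
$$\mathbb E|x_{t+1}-x^*|^2\le\mathbb E|x_t-x^*|^2-\gamma\,\mathbb E\langle x_t-x^*,\nabla F(x_t)\rangle+rs^2.$$
At stationarity this is the first part of (7). It implies $J\le Mr\vartheta$, and so $q\le s^2(1+\gamma Mr/K)\le2s^2$. ∎

## E. Proof of Lemma 3.9

Let $\phi=|\nabla F|^2$. Write $Y_t=-\gamma B_t\nabla F(x_t)+\zeta_t^\perp$, where $\zeta_t^\perp$ is the flat noise. By Lemma 3.7,
$$\mathbb E[\,|Y_t|^2\mid\text{past}\,]=d_0\big(s^2+\gamma^2\theta\,\phi(x_t)\big).\tag{15}$$

By (5), $\|x_t-x^*\|_4^2\le C'\vartheta/M$, and the same holds under $\pi$. Hence $\|\phi(x_t)\|_2\le C'M\vartheta$. We also have
$$|\phi(x)-\phi(\hat x)|\le M^2|x-\hat x|\,(|x-x^*|+|\hat x-x^*|).$$
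Let $\hat x$ be a second run that obeys the same moment bound and shares the randomness from time $t_0$ on. Then (4) gives
$$\|\phi(x_t)-\phi(\hat x_t)\|_2\le C'M\vartheta(1-\gamma m)^{(t-t_0)/2}.$$
Taking $t_0=0$ and $\hat x_0\sim\pi$ bounds $|\mathbb E\phi(x_t)-J|$. Taking $\hat x_{t_0}$ to be an independent copy of $x_{t_0}$ bounds $\operatorname{Cov}(\phi(x_{t_0}),\phi(x_t))$. Summing over times,
$$\Big|\mathbb E\sum_{t<T}\phi(x_t)-TJ\Big|\le\frac{C'\vartheta}\gamma,\qquad\operatorname{Var}\sum_{t<T}\phi(x_t)\le\frac{C'TM\vartheta^2}\gamma.$$
So the sum of the conditional means (15) satisfies the claimed bias and variance bounds.

It remains to bound the martingale part of $S_T$. Given $Q_t$, the vector $\zeta_t^\perp$ is centered Gaussian with covariance $s^2\Sigma$, where
$$\Sigma\preceq(d/K)I,\qquad\operatorname{tr}\Sigma=\beta(d-\operatorname{tr}A_t)+(1-\beta)d_0\le d.$$
Since $\operatorname{Var}\operatorname{tr}A_t\le2r^2/K$, we get $\operatorname{Var}|\zeta_t^\perp|^2\le Cd^2s^4/K$. Expanding $|Y_t|^2$ and using Lemma 3.7,
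$$\operatorname{Var}(|Y_t|^2\mid\text{past})\le\frac{Cd^2s^4}K+\frac{Cd^2}{K^2}\big(s^2\gamma^2\phi(x_t)+\gamma^4\phi(x_t)^2\big).$$
Its expectation is at most $C'd^2s^4/K$, because $\gamma^2\|\phi(x_t)\|_2\le C's^2$. Summing proves the variance bound. Together with (15), it also bounds $\mathbb E|Y_t|^4$. ∎

## F. Proof of Lemma 3.10

*Curvature.* The first two terms of (8) have Hessian
$$H=mI+\frac M{100}\sum_{j\ge2}(e_j-ae_1)(e_j-ae_1)^\top.$$
Since $Mka^2/100=m$, its operator norm is $2m+M/100\le0.03M$, and $\operatorname{tr}H\le0.04Mk$. The third term of (8) is convex and $M/2$-smooth. This proves the first claim. Moreover,
$$v^\top Hv\ge\frac M{200}\sum_{j\ge2}(v^{(j)})^2,\tag{16}$$
because $(v^{(j)})^2\le2(v^{(j)}-av^{(1)})^2+2a^2(v^{(1)})^2$.

*Signs.* Let $b$ have either sign, with $|b|\ge C_1\sqrt{r\vartheta m}$. The minimizer is
$$x^{*(1)}=\frac b{m(2-\tau)},\qquad x^{*(j)}=\tau ax^{*(1)},\qquad\tau=\frac{M/100}{m+M/100+\frac M2\mathbf 1_{b>0}}\in\Big[\frac1{100},1\Big].$$
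For $j\ge2$, the coordinate $x^{*(j)}$ has the sign of $b$, and its square is at least $C_1^2\vartheta/(400M)$. By (7) and (16),
$$\sum_{j\ge2}\mathbb E_\pi(x^{(j)}-x^{*(j)})^2\le200r\vartheta/M.$$

Draw $x\sim\pi$. Let $x+v$ be the next iterate, so $v=\zeta-\gamma A\nabla F_b(x)$. Let $\mathcal E_j$ be the event that coordinate $j$ of $x$ or of $x+v$ does not have the sign of $b$. Chebyshev's inequality gives $\sum_{j\ge2}\mathbb P(\mathcal E_j)\le Ck/C_1^2$. For $C_1$ large and $c_0$ small, Lemma 3.7 and Cauchy–Schwarz then give
$$\sum_{j\ge2}\mathbb E\big[(\zeta^{(j)})^2\mathbf 1_{\mathcal E_j}\big]\le0.04ks^2,\qquad M\,\mathbb E|\gamma A\nabla F_b(x)|^2\le\frac{\gamma J}4.\tag{17}$$

*Energy balance.* Stationarity gives $\mathbb EF_b(x+v)=\mathbb EF_b(x)$. Also $\mathbb E\langle\nabla F_b(x),v\rangle=-\gamma J$. Hence
$$\gamma J=\mathbb E\Big[\tfrac12v^\top Hv+\sum_{j\ge2}R_j\Big],$$
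where $R_j$ is the first-order Taylor remainder of $\frac M4(x^{(j)})_+^2$. We always have $0\le R_j\le\frac M4(v^{(j)})^2$. Outside $\mathcal E_j$, the upper bound is attained if $b>0$, and $R_j=0$ if $b<0$.

If $b>0$, use $(v^{(j)})^2\ge\frac12(\zeta^{(j)})^2-((\gamma A\nabla F_b)^{(j)})^2$ and (17). This gives
$$\gamma J\ge0.12Mks^2-\gamma J/16,$$
so $J\ge0.11Mk\vartheta$.

If $b<0$, put $\widehat H=H+\frac M2\sum_{j\ge2}\mathbf 1_{\mathcal E_j}e_je_j^\top\preceq MI$. Then
$$\gamma J\le\tfrac12\mathbb E\,v^\top\widehat Hv\le\mathbb E\,\zeta^\top\widehat H\zeta+\gamma J/4\le0.06Mks^2+\gamma J/4,$$
so $J\le0.08Mk\vartheta$. ∎

## G. Proofs of Theorem 3.3 and Corollary 3.4

**Theorem 3.3.** Use $w_0=0$ and the grid from the proof of Theorem 3.2(a). The constant in Lemma 3.9 is now universal. By (5), $\|x_T\|_4^2\le Cs^2/(\gamma M)$.

By symmetry, the directions of the $Y_t$ are independent and uniform given their lengths. So $\mathbb E|y_T|^2=\mathbb ES_T$, and
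$$\operatorname{Var}|y_T|^2=\operatorname{Var}S_T+\frac4{d_0}\sum_{t<t'}\mathbb E|Y_t|^2|Y_{t'}|^2\le Cd^2s^4\Big(\frac TK+\frac{T^2}d\Big).\tag{18}$$

Since $\Gamma_T\le2\gamma^2M^2T/K$, the hypothesis makes $T\gamma M$ at least a large constant times $K/(\gamma M)$. In particular $\mathbb E|x_T|^4\le Cs^4T^2$, so the bound in (18) also holds for $\operatorname{Var}X$.

Lemmas 3.9 and 3.10 give
$$\mathbb E_{b_*}X-\mathbb E_{-b_*}X\ge\frac{ds^2}K\Big(cT\gamma M-C-\frac{CK}{d\gamma M}\Big)\ge\frac{c\,ds^2T\gamma M}{2K}.$$
The grid has at most $C/\mu$ intervals. Some adjacent pair therefore has a mean gap of at least $c\mu ds^2T\gamma M/K$. The square of this gap, divided by the bound in (18), is at least
$$c\mu^2\frac{\gamma^2M^2}{K^2}\min\{KT,d\}=\frac c2\,\mu^2\Gamma_T.$$
Lemma 2.2(4) and Chebyshev's inequality give the remaining claims. ∎

**Corollary 3.4.** The untilted examples are positively homogeneous of degree two. With $n\sigma$ fixed, the tilts and the noise both scale as $1/n$. So the law of $nw_T$ under (3) does not depend on $n$.

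For large $n$, the common tilt is at most $\Delta$. The gradients on $\mathcal B_{2R}$ are then at most $2MR+2\Delta=3\Delta$, and clipping never acts if $\xi\le R$.

Under (2), the scaled iterate $nw_t$ has projection radius $nR$, difference radius $n\xi$ and ridge coefficient $\epsilon$. Let these tend to $\infty$, $0$ and $0$. With the randomness fixed, induction on $t$ shows that $nw_T$ converges to its value under (3). Lower semicontinuity of $\mathsf H^2$ finishes the proof. ∎

## H. Proofs of Theorem 3.5 and Corollary 3.6

**Theorem 3.5.** Take $y_0=0$. All minimizers lie within $2\Delta/m$ of one another, so the estimates below are uniform over datasets.

Let $\varphi$ be the characteristic function of one coordinate of a uniform unit vector in $\mathbb R^{d_0}$. It satisfies $|\varphi(t)-e^{-t^2/(2d_0)}|\le t^4$. By symmetry,
$$\mathbb E\,e^{i\langle v,x_T\rangle+i\langle u,y_T\rangle/\sqrt T}=\mathbb E\Big[e^{i\langle v,x_T\rangle}\prod_{t<T}\varphi\big(|u||Y_t|/\sqrt T\big)\Big].$$
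By Lemma 3.9, replacing the product by $\exp(-|u|^2S_T/(2d_0T))$ costs $O(1/T)$. Replacing $S_T/(d_0T)$ by $q$ costs $O(T^{-1/2})$. Since $x_T$ converges geometrically to $\pi$, the characteristic functions converge.

If $\beta<1$, both the scaled iterate and its limit are convolutions with $\mathcal N(0,(1-\beta)s^2I_d)$. To see this, take the active isotropic noise of the last step and the flat isotropic noise of all steps. Dominated convergence and Plancherel's theorem then give uniform $L^2$ convergence of the densities. Uniformly bounded second moments upgrade this to $L^1$ convergence. ∎

**Corollary 3.6.** For (a), take the pair in (9). The divergence $D_\alpha(\mathcal N(0,q)\|\mathcal N(0,q'))$ is infinite for $\alpha\ge q/(q-q')$. Apply Theorem 3.5 and lower semicontinuity.

For (b), take $y_0=0$ and scale $y$ by $1/\sqrt{T_0}$. By Theorem 3.5 and dominated convergence over $Z$, the output converges in total variation, uniformly over datasets, to
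$$\pi\otimes\mathbb E_Z\,\mathcal N(0,qe^ZI).$$
This law is a post-processing of $\pi\otimes\mathcal N(\log q,1)$. We bound the two factors separately.

Since $\widetilde x_T=x_T$, inequality (11) and convergence in total variation give $\mathsf d_p(\pi,\pi')\le C\sqrt p\,\mu$.

For the second factor, Lemma 3.9 gives $\mathbb E|y_T|^2/T\to d_0q$. Runs with shared randomness have $y_T-y_T'=U_T-U_T'$. Apply (6) with $p=2$, where $(S_2)$ gives $\omega^{-2}\le d$. We obtain $|\sqrt q-\sqrt{q'}|\le C\mu s$, and hence $|\log(q/q')|\le C\mu$. Lemma 2.3 bounds the second factor by $C\mu$.

Lemma 2.2(1) combines the two bounds and transfers them to all large $T_0$. ∎
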